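# A NECESSARY AND SUFFICIENT CONDITION FOR THE LOCAL CONVERGENCE OF ALL GENERALIZED SEQUENTIAL UNCONSTRAINED METHODS

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Introduction
2. Attracting Sets for the Generalized Auxiliary Function
3. Consequences for Interior and Exterior Auxiliary Functions
4. Necessity for Logarithmic Penalty Functions
5. Error Bounds for Polynomial Programming

References

## 1. INTRODUCTION

The aim of this paper is to determine exactly when the conclusion of Fiacco's local convergence theorem [5, Theorem 2.1] holds for every auxiliary function in his class. We obtain a necessary and sufficient condition, assuming only that the problem functions are continuous. We then add structure, first to the auxiliary function and then to the problem, and obtain a stronger converse and explicit error bounds.

The problem considered is

(M) minimize $f(x)$ subject to $x\in R\cap Q$,

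where $f$ is continuous on $E^n$ and $R,Q$ are nonempty closed sets. The iterates are confined to a nonempty open set $\Omega\subset R$, while membership in $Q$ is enforced only in the limit. In [5], $\Omega$ is the interior of $R$.

Fiacco's theorem concerns a set $A^*$ of local minima with a common value $v^*$. It assumes that $A^*$ is compact, that $A^*$ is isolated from the other local minima of that value, and that $\Omega\cap Q$ is dense in $R\cap Q$. It concludes that every auxiliary function has unconstrained local minima that approach $A^*$, with values tending to $v^*$.

Later versions are found in Fiacco and McCormick [6] and in Forsgren, Gill and Wright [7], where a barrier method needs only one point of $A^*$ to be a limit of strictly feasible points. Robinson [17] proved the persistence of complete local minimizing sets under epi-continuous perturbations. Kohn and Sternberg [12] treated isolated local minimizers under $\Gamma$-convergence, and Josz et al. [11] used the same mechanism to study limits of functions without spurious minima. All of these results give sufficient conditions for local minima to persist. For the logarithmic barrier with polynomial or definable data, Graña Drummond and Peterzil [9] proved convergence of the central path in a convex setting. Basu and Mohammad-Nezhad [1] treated nonconvex problems and obtained an effective Hölder rate.

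In Section 2 we drop all three of Fiacco's assumptions. A locally closed set on which $f$ is constant attracts every auxiliary function if and only if it has a compact subset with arbitrarily close *wells*, in a sense defined there. Sufficiency rests on the classical trapping argument. The main new step is necessity: in the absence of wells we construct an infinitely differentiable auxiliary function for which even second-order stationary points fail to converge as required. The necessity statement concerns the class as a whole, and one particular auxiliary function may be attracted by further sets.

In Section 3 the condition is expressed through compact components of the set of local minima, under two regularity assumptions on the constraints. In Section 4 we take a linear objective, $Q=E^n$ and a semialgebraic $\Omega$. For compact sets, the condition is then necessary already within the logarithmic barriers $f-r\ln g$ with $g$ smooth.

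In Section 5 the data are polynomial and $Q=E^n$. We show that the objective error along any continuous path of stationary points of the logarithmic barrier is at most an explicit constant times $r$. The constant depends only on the dimension and the degrees. No convexity, boundedness or constraint qualification is needed.

## 2. Attracting Sets for the Generalized Auxiliary Function

A parameter sequence is *admissible* if $r_k,t_k>0$ and $(r_k,t_k)\to(0,+\infty)$. The following class of *V-functions* is that of [5].

**Defining Properties of $V(x,r,t)$.**

i) For fixed $r,t>0$, $V$ is real-valued and continuous in $x\in\Omega$.

ii) For fixed $r,t>0$, $V\to+\infty$ as $x\in\Omega$ tends to a point of $\partial\Omega$.

iii) If $x^k\in\Omega$, $x^k\to y$ and the parameters are admissible, then $\liminf V(x^k,r_k,t_k)\ge f(y)$. This lower limit is $+\infty$ if $y\notin Q$.

iv) If $y\in\Omega\cap Q$ and the parameters are admissible, then $V(y,r_k,t_k)\to f(y)$.

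**Definition.**
Let $f=v^*$ on a set $A^*$. We say that $A^*$ *attracts* $V$ if, for every admissible sequence, the functions $V(\cdot,r_k,t_k)$ have local minima $x^k\in\Omega$ for all large $k$ such that

- $\{x^k\}$ is bounded and all its limit points lie in $A^*$;
- $V(x^k,r_k,t_k)\to v^*$.

**Definition.**
The *rim* of an open set $W\subset\Omega$ is $\Gamma(W)=Q\cap\overline{\Omega\cap\partial W}$. A bounded open set $W\subset\Omega$ is a *well* if
$$\inf_{W\cap Q}f<\inf_{\Gamma(W)}f ,$$
where $\inf\emptyset=+\infty$.

Only the boundary of $W$ relative to $\Omega$ generates the rim, because property (ii) guards the rest. The first lemma is the argument of [5], adapted to this definition.

**Lemma 2.1. Trapping in a Well.**
Let $W$ be a well, $V$ a V-function and $(r_k,t_k)$ admissible. Then $V(\cdot,r_k,t_k)$ has a minimum point $x^k$ on $\Omega\cap\overline W$, and $x^k\in W$ for large $k$. All accumulation values of $V(x^k,r_k,t_k)$ lie between $\min_{\overline W\cap Q}f$ and $\inf_{W\cap Q}f$.

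Proof. By (i) and (ii), the sublevel sets of $V(\cdot,r_k,t_k)$ in $\Omega\cap\overline W$ are compact, so $x^k$ exists. Comparison with points of $W\cap Q$ and (iv) give
$$\limsup V(x^k,r_k,t_k)\le\inf_{W\cap Q}f .$$
Take any subsequence along which $x^k\to y$ and the values tend to some $v\in[-\infty,+\infty]$. By (iii), $y\in Q$ and $f(y)\le v\le\inf_{W\cap Q}f$. This proves the last assertion and shows that $y\notin\Gamma(W)$. Hence $x^k\in\partial W$ for only finitely many $k$.

Q.E.D.

For the converse we build auxiliary functions of the form $-\beta^{-1}\ln w$, with $w$ strictly subharmonic on a prescribed set. The next lemma uses a chain of bump functions, as in Demailly's proof [4] of a theorem of Greene and Wu [10]. The use of the maximum principle to exclude local minima is also familiar from path planning [3].

Fix a compact set $C$. For an open set $T$, let $\mathcal P(T)$ consist of the nonnegative $\varphi\in C_c^\infty(T)$ such that $\Delta\varphi>0$ at every point of $C$ where $\varphi>0$. A nonnegative smooth function has nonnegative Laplacian at its zeros. Thus $\Delta\varphi\ge0$ on $C$ for every $\varphi\in\mathcal P(T)$.

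**Lemma 2.2. Existence of Subharmonic Bumps.**
If $T$ is connected, open and not contained in $C$, then for each $y\in T$ some $\varphi\in\mathcal P(T)$ has $\varphi(y)>0$.

Proof. The set $T'$ of such points $y$ is open and contains $T\setminus C\ne\emptyset$. It suffices to show that $T'$ is closed in $T$.

Let $z\in T\cap\overline{T'}$. Choose $\rho>0$ with $\overline B(z,2\rho)\subset T$, and $z'\in T'$ with $|z-z'|<\rho$. Choose $\varphi\in\mathcal P(T)$ and $\eta\in(0,\rho)$ with $\varphi>0$ on $\overline B(z',\eta)$. Put $q=\rho^2-|x-z'|^2$, and let $\psi=e^{-\lambda/q}$ where $q>0$ and $\psi=0$ elsewhere. Where $q>0$,
$$\Delta\psi=\lambda q^{-4}\psi\,\bigl[\,4|x-z'|^2(\lambda-2q)-2nq^2\,\bigr]. \tag{2.1}$$
For large $\lambda$ this is positive when $\eta\le|x-z'|<\rho$. On the compact set $C\cap\overline B(z',\eta)$, the function $\Delta\varphi$ has a positive lower bound. Hence $\varphi+c\psi\in\mathcal P(T)$ for small $c>0$. Since $\psi(z)>0$, we have $z\in T'$.

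Q.E.D.

**Lemma 2.3. Removal of Local Minima.**
Suppose the compact set $C$ contains no well. Let $Y\subset\Omega\cap Q$ be compact and let $j\ge1$. There is $V_j\in C^\infty(\Omega)$ such that:

1) $V_j(x)\to+\infty$ as $x$ tends to a point of $\partial\Omega$;

2) $V_j\ge f+j\operatorname{dist}(\cdot,Q)-1/j$ on $\Omega$;

3) $V_j\le f+1/j$ on $Y$;

4) at each stationary point $x\in C\cap\Omega$ of $V_j$, either $\Delta V_j(x)<0$ or $V_j(x)\ge j$.

Proof. Put $\epsilon=1/(2j)$ and $h=f+j\operatorname{dist}(\cdot,Q)$. For $y\in Y$, let $T_y$ be the component containing $y$ of the open set $\{x\in\Omega: h(x)<f(y)+\epsilon\}$. We have $h=f(y)+\epsilon$ on $\Omega\cap\partial T_y$, and hence $f=f(y)+\epsilon$ on $\Gamma(T_y)$. If $T_y$ were contained in $C$, it would therefore be a well. So $T_y\not\subset C$, and Lemma 2.2 gives $\varphi_y\in\mathcal P(T_y)$ with $\varphi_y(y)>0$ and $\varphi_y\le1$.

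By compactness there are $y_1,\dots,y_J\in Y$ and $c>0$ such that the open sets
$$\{x:\ \varphi_{y_i}(x)>c,\ \ f(x)>f(y_i)-\epsilon\}$$
cover $Y$. Choose $\beta>0$ with $e^{\beta\epsilon}\ge\max(J+1,1/c)$, and set
$$w_1=\sum_{i=1}^J e^{-\beta f(y_i)}\varphi_{y_i}.$$
Each term is at most $e^{-\beta(h-\epsilon)}$, since it is supported in $T_{y_i}$. On $Y$ we have
$$w_1\ge c\,e^{-\beta(f+\epsilon)}\ge e^{-\beta(f+2\epsilon)}. \tag{2.2}$$

Next, for each $x\in\Omega$, let $T$ be the component of $\Omega$ containing $x$. Choose a nonnegative function in $C_c^\infty(T)$ that is positive at $x$, taking it in $\mathcal P(T)$ whenever $T\not\subset C$. Countably many of these functions, $\psi_1,\psi_2,\dots$, have positivity sets that cover $\Omega$. Choose $c_l>0$ so small that
$$c_l\|\psi_l\|_{C^l}\le2^{-l},\qquad c_l\psi_l\le2^{-l}e^{-\beta\max(h,j)}.$$
Put $w_0=\sum_l c_l\psi_l$ and $w=w_0+w_1$. Then $w\in C^\infty(E^n)$ is positive on $\Omega$ and zero elsewhere. Define $V_j=-\beta^{-1}\ln w$.

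Property (1) is immediate. Property (2) follows from
$$w\le(J+1)e^{-\beta(h-\epsilon)}\le e^{-\beta(h-2\epsilon)},$$
and (3) follows from (2.2).

For (4), let $x\in C\cap\Omega$ be stationary, and let $T$ be its component in $\Omega$. Suppose first that $T\not\subset C$. Then every term of $w$ has nonnegative Laplacian at $x$, and some $\psi_l$ has positive Laplacian there. Hence $\Delta V_j(x)=-\Delta w(x)/(\beta w(x))<0$. If instead $T\subset C$, then no $T_{y_i}$ meets $T$. Hence $w(x)=w_0(x)\le e^{-\beta j}$, that is, $V_j(x)\ge j$.

Q.E.D.

Let $A(v)$ be the set of local minima of (M) with value $v$. It is relatively open in the closed set $\{x\in R\cap Q:f(x)=v\}$. Thus it is *locally closed*, meaning the intersection of an open and a closed set. The same is true of every isolated set of $A(v)$ in the sense of [5], compact or not. A *second-order stationary point* is a point with zero gradient and positive semidefinite Hessian.

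**Theorem 2.1. Characterization of the Sets Attracting All V-Functions.**
Let $A^*$ be a locally closed set on which $f=v^*$. The following are equivalent.

(a) $A^*$ has a nonempty compact subset $K$ such that every neighborhood of $K$ contains a well.

(b) $A^*$ attracts every V-function.

(c) For every V-function that is $C^\infty$ in $x$, the functions $V(\cdot,1/k,k)$ have, for all large $k$, second-order stationary points $x^k$ such that $\{x^k\}$ is bounded, its limit points lie in $A^*$, and $V(x^k,1/k,k)$ is bounded above.

Proof. Assume (a), and fix $V$ and an admissible sequence. Let $W_i$ be a well contained in $\{\operatorname{dist}(\cdot,K)<1/i\}$. Let $\omega_i$ be the supremum of $|f-v^*|$ on this neighborhood, so that $\omega_i\to0$. By Lemma 2.1 there are indices $k_1<k_2<\cdots$ with the following property. For $k\ge k_i$, the function $V(\cdot,r_k,t_k)$ has a local minimum in $W_i$ whose value is within $\omega_i+1/i$ of $v^*$. Take this point as $x^k$ when $k_i\le k<k_{i+1}$. This proves (b). Clearly (b) implies (c).

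Now suppose (a) fails. With $\operatorname{dist}(x,\emptyset)=+\infty$, define
$$K_i=\{x\in A^*:|x|\le i,\ \operatorname{dist}(x,\overline{A^*}\setminus A^*)\ge1/i\},$$
$$Y_j=\{x\in Q:|x|\le j,\ \operatorname{dist}(x,E^n\setminus\Omega)\ge1/j\}.$$
The sets $K_i$ are compact, and every compact subset of $A^*$ lies in one of them. The sets $Y_j$ are compact and increase to $\Omega\cap Q$. Since (a) fails, each $K_i$ has a compact neighborhood $C_i$ containing no well. (If $K_i$ is empty, take $C_i$ empty.)

Let $i(j)$ be a sequence that takes every positive integer value infinitely often. Let $V_j$ be given by Lemma 2.3 for $C=C_{i(j)}$ and $Y=Y_j$, and put
$$V(x,r,t)=V_j(x),\qquad j=\max\{1,\lfloor\min(1/r,t)\rfloor\}. \tag{2.3}$$
Along any admissible sequence, $j\to\infty$. Property (ii) follows from (1) of the lemma, (iii) from (2), and (iv) from (2) and (3). So $V$ is a V-function, it is $C^\infty$ in $x$, and $V(\cdot,1/k,k)=V_k$.

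Suppose points $x^k$ as in (c) exist. Their limit points form a compact subset of $A^*$, which lies in some $K_i$. Hence $x^k\in C_i$ for large $k$. For infinitely many such $k$ we have $i(k)=i$. Since $\Delta V_k(x^k)\ge0$, property (4) gives $V_k(x^k)\ge k$ for these $k$. This contradicts the boundedness of the values, so (c) fails.

Q.E.D.

For compact sets the failure is as complete as possible.

**Corollary 1. Alternative for a Compact Set.**
Let $A^*$ be nonempty and compact, with $f=v^*$ on $A^*$. Exactly one of the following holds.

- Every neighborhood of $A^*$ contains a well, and $A^*$ attracts every V-function.
- There is a V-function, $C^\infty$ in $x$, such that for any admissible parameters no sequence of second-order stationary points with values bounded above has a limit point in $A^*$.

Proof. If some compact neighborhood $C$ of $A^*$ contains no well, use $C$ for every $j$ in (2.3). Otherwise apply the theorem with $K=A^*$.

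Q.E.D.

The bound on the values cannot be omitted here. A bounded component of $\Omega$ always carries a local minimum of $V$, even if it is far from $Q$.

**Corollary 2. Convergence without Isolation.**
Let $K$ be a compact connected component of $A(v^*)$ that meets $\overline{\Omega\cap Q}$. Then every neighborhood of $K$ contains a well, and $K$ attracts every V-function.

Proof. We use the Šura-Bura theorem [16]: a compact component of a locally compact Hausdorff space has a neighborhood basis of compact open sets. Given an open set $O\supset K$, it yields a compact, relatively open subset $A'$ of $A(v^*)$ with $K\subset A'\subset O$.

Each $x\in A'$ has an open neighborhood $N_x\subset O$ such that $f\ge v^*$ on $N_x\cap R\cap Q$ and $N_x\cap A(v^*)\subset A'$. A feasible point of $N_x$ with value $v^*$ is a local minimum, and so belongs to $A'$. Choose a bounded open set $S\supset A'$ whose closure lies in $\bigcup N_x$. Then $f>v^*$ on the compact set $\partial S\cap R\cap Q$.

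This compact set contains the rim of $W=\Omega\cap S$. Also $\inf_{W\cap Q}f\le v^*$, because $K$ meets $\overline{\Omega\cap Q}$. Thus $W$ is a well contained in $O$.

Q.E.D.

A nonempty compact isolated set of $A(v^*)$ is open and closed in $A(v^*)$, so it contains a compact component. Corollary 2 therefore includes the convergence assertion of [5].

An attracting set need not contain any local minimum. Take $f=x_1$, $R=\{x_1^2\ge x_2^2\}$, $\Omega=\{x_1^2>x_2^2\}$ and $Q=E^2$. This problem has no local minima. Nevertheless the sets $\{|x_2|<x_1<\epsilon\}$ are wells, so the origin attracts every V-function. A similar behavior of the logarithmic barrier appears in [1, Example 5]. In particular, no criterion that requires a local minimum of (M) can be necessary in general.

## 3. Consequences for Interior and Exterior Auxiliary Functions

Following [5], a *U-function* is a V-function independent of $t$, for a problem with $Q=E^n$. A *T-function* is a V-function independent of $r$, for a problem with $R=\Omega=E^n$.

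**Theorem 3.1. Attracting Sets for U-Functions and T-Functions.**
Theorem 2.1 and its corollaries hold with U-functions in place of V-functions when $Q=E^n$. They hold with T-functions in place of V-functions when $R=\Omega=E^n$.

Proof. Sufficiency is a special case of what has been proved. For necessity, replace $\min(1/r,t)$ in (2.3) by $1/r$ or by $t$, respectively.

Q.E.D.

We next identify the wells under two regularity conditions:

(H1) $R\cap Q=\overline{\Omega\cap Q}$;

(H2) each point of $\partial\Omega$ has arbitrarily small open neighborhoods $N$ for which $N\cap\Omega$ is connected.

Both hold for every exterior method. They also hold for interior methods when $R$ is convex and $\Omega$ is its interior. Call a compact connected component of any of the sets $A(v)$ a *compact minimum component*.

**Theorem 3.2. Necessity of Compact Components.**
Assume (H1) and (H2), and let $A^*$ be locally closed with $f=v^*$ on $A^*$. Then $A^*$ attracts every V-function if and only if it has a nonempty compact subset every neighborhood of which contains a compact minimum component.

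If, in addition, $f$, $R$ and $Q$ are semialgebraic, then $A^*$ attracts every V-function if and only if it contains a compact component of $A(v^*)$.

Proof. By (H1) and Corollary 2, every neighborhood of a compact minimum component contains a well. For the first assertion it remains to show that the closure of any well $W$ contains such a component.

Let $v$ be the minimum of $f$ on $\overline W\cap Q$, and let $A'$ be the compact set on which it is attained. A point $y\in A'$ lies in $Q$ but not in $\Gamma(W)$. It therefore has an open neighborhood $N$ that misses $\Omega\cap\partial W$, and by (H2) we may take $N\cap\Omega$ connected. The set $N\cap\Omega$ meets $W$ and misses $\partial W$, so it lies in $W$. By (H1),
$$N\cap R\cap Q\subset\overline W\cap Q .$$
Hence $y\in A(v)$ and $N\cap A(v)\subset A'$. So $A'$ is compact and relatively open in $A(v)$, and its components are compact minimum components.

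The set of local minimum values is countable, since each such value is the minimum of $f$ on the feasible part of a ball with rational center and radius. For semialgebraic data this set is also semialgebraic, and hence finite. Each $A(v)$ then has finitely many components [2]. If every neighborhood of a compact set $K\subset A^*$ contains one of these finitely many sets, then one of them lies in $K$, and its value is $v^*$. The converse is Corollary 2.

Q.E.D.

Thus, for semialgebraic problems satisfying (H1) and (H2), a set of local minima with no compact component never attracts the whole class.

## 4. Necessity for Logarithmic Penalty Functions

The functions of Lemma 2.3 need not have the conventional form of an objective plus a multiple of a fixed barrier. We now obtain that form under additional assumptions.

Let $Q=E^n$. Call $g\in C^\infty(E^n)$ a *defining function* if $g>0$ on $\Omega$ and $g=0$ elsewhere. For any such $g$, the function $f-r\ln g$ is a U-function. The proof below replaces the Laplacian by the heat operator, with the objective as time. Its first step is modeled on Nirenberg's strong maximum principle [14].

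**Theorem 4.1. A Logarithmic Barrier without Local Minima.**
Let $n\ge2$, let $f$ be linear and nonconstant, let $Q=E^n$, and let $\Omega$ be semialgebraic. If the compact set $C$ contains no well, there is a defining function $g$ such that, for every $r>0$, the function $f-r\ln g$ has no second-order stationary point in $C\cap\Omega$.

Proof. After a linear change of variables, write $x=(\xi,\tau)$ with $f=\tau$. Put $H=\Delta_\xi-\partial_\tau$. Let $\mathcal H$ consist of the nonnegative $\varphi\in C_c^\infty(\Omega)$ such that $H\varphi>0$ at every point of $C$ where $\varphi>0$. At a zero of a nonnegative smooth function $\varphi$ we have $H\varphi\ge0$.

Let $T'$ be the union of the positivity sets of the members of $\mathcal H$. It is open and contains $\Omega\setminus C$. We show in two steps that $T'=\Omega$.

*Step 1. If $z\in T'$, the segment $[z,z']$ lies in $\Omega$, and $f(z')>f(z)$, then $z'\in T'$.*

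Write $z=(\xi_0,\tau_0)$ and $z'=(\xi_0+(\tau_1-\tau_0)u,\tau_1)$, and put $\zeta=\xi-\xi_0-(\tau-\tau_0)u$. Take $\varphi\in\mathcal H$ with $\varphi(z)>0$. Choose $\rho>0$ so small that the tube
$$\{|\zeta|\le\rho,\ \tau_0-\rho\le\tau\le\tau_1+\rho\}$$
lies in $\Omega$, and $\varphi>0$ on the part $B$ of the tube where $\tau\le\tau_0$.

Let $\chi(\zeta)=\exp(-1/(\rho^2-|\zeta|^2))$ for $|\zeta|<\rho$, and let $\chi=0$ otherwise. By the computation in (2.1), $(\Delta\chi+u\cdot\nabla\chi)/\chi\to+\infty$ as $|\zeta|\uparrow\rho$. Hence, for some constant $\mu$,
$$\Delta\chi+u\cdot\nabla\chi+\mu\chi>0\quad\text{for }|\zeta|<\rho .$$
Let $\sigma(\tau)\ge0$ be smooth, positive exactly on $(\tau_0-\rho,\tau_1+\rho)$, and nonincreasing for $\tau\ge\tau_0$. For $\psi=e^{-\mu\tau}\sigma(\tau)\chi(\zeta)$ we have
$$H\psi=e^{-\mu\tau}\bigl[\sigma(\Delta\chi+u\cdot\nabla\chi+\mu\chi)-\sigma'\chi\bigr].$$
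This is positive wherever $\psi>0$ and $\tau\ge\tau_0$. On $B\cap C$, the function $H\varphi$ has a positive lower bound. So $\varphi+c\psi\in\mathcal H$ for small $c>0$, and this function is positive at $z'$.

*Step 2. The set $X=\Omega\setminus T'$ is empty.*

The set $X$ is closed in $\Omega$ and contained in $C$. Suppose $x\in X$ and $B(x,\rho)\subset\Omega$. By Step 1 the open lower half of this ball lies in $X$. By closedness, so does the horizontal disc through its center. Consequently $X$ contains every component of a slice $\Omega\cap\{\tau=s\}$ that it meets.

Suppose $X\ne\emptyset$. Then $v=\inf_X\tau$ is finite and is not attained. By Hardt's triviality theorem [2, Section 9.3], for some $\epsilon>0$ the map $\tau$ makes $\Omega\cap\{v<\tau<v+\epsilon\}$ a topological product over $(v,v+\epsilon)$. Each component $Z$ of this open set therefore has nonempty connected slices $Z_s$ for $v<s<v+\epsilon$. Choose $Z$ to contain a point of $X$, at height $s_0$ say, and put
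$$J=\{s: Z_s\cap X\ne\emptyset\}=\{s:Z_s\subset X\}.$$

The set $J$ contains a left neighborhood of each of its points. It is also closed in $(v,v+\epsilon)$. Indeed, let $s_i\in J$, $s_i\to s$ and $z\in Z_s$. For large $i$ the point at height $s_i$ on the vertical line through $z$ lies in $Z$, and hence in $X$. Thus $z\in X$. It follows that $J\supset(v,s_0]$.

Put $W=Z\cap\{\tau<s_0\}$, so that $W\subset X\subset C$. A point of $\Omega\cap\partial W$ belongs to $X$, so its height lies in $(v,s_0]$. It then belongs to $Z\setminus W$, and its height equals $s_0$. Thus $f=s_0$ on $\Gamma(W)$, while $f<s_0$ on $W$. So $W$ is a well in $C$, a contradiction.

To finish, choose countably many $\varphi_l\in\mathcal H$ whose positivity sets cover $\Omega$. Set $g=\sum c_l\varphi_l$, where $c_l>0$ and $c_l\|\varphi_l\|_{C^{l}}\le2^{-l}$. Then $g$ is a defining function and $Hg>0$ on $C\cap\Omega$. At a second-order stationary point of $\tau-r\ln g$ we have
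$$\nabla_\xi g=0,\qquad \partial_\tau g=g/r>0,\qquad \Delta_\xi g\le0 .$$
These relations give $Hg<0$, so no such point lies in $C\cap\Omega$.

Q.E.D.

**Corollary 1 of Theorem 4.1.**
Under the same assumptions on $n$, $f$, $Q$ and $\Omega$, let $A^*$ be a nonempty compact set on which $f$ is constant. Then $A^*$ attracts $f-r\ln g$ for every defining function $g$ if and only if every neighborhood of $A^*$ contains a well.

## 5. Error Bounds for Polynomial Programming

We now consider the problem

(P) minimize $f(x)$ subject to $g_i(x)\ge0$, $i=1,\dots,m$,

with polynomial data, $\Omega=\{x:g_i(x)>0\text{ for all }i\}$, and $U(x,r)=f(x)-r\sum\ln g_i(x)$. For convex programs, duality bounds the error at a minimum of $U$ by $mr$ [5, 6]. We obtain a counterpart without convexity.

Put
$$G=\prod_{i=1}^m g_i,\qquad d=\deg f\ge1,\qquad D=\deg G\ge1,\qquad\delta=d+D .$$
The stationary points of $U$ form the semialgebraic set
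$$\Sigma=\{(x,r):x\in\Omega,\ r>0,\ \nabla f(x)=r\nabla G(x)/G(x)\}.$$

**Lemma 5.1. The Curve of Stationary Values.**
There are a finite set $\Xi$ and a squarefree polynomial $p\in\mathbb C[s,y]$, not divisible by $y$, with
$$\deg_sp\le a:=D\delta^{n-1},\qquad\deg_yp\le b:=d\delta^{n-1},$$
such that $p(f(x),G(x))=0$ whenever $(x,r)\in\Sigma$ and $f(x)\notin\Xi$.

Proof. Let $Z\subset\mathbb C^n$ be the common zero set of the $2\times2$ minors of $(\nabla f,\nabla G)$, with $Z=\mathbb C$ if $n=1$. It contains all stationary points. Let $Z_\nu$ be its irreducible components.

We use Bézout's inequality [8]. If a hypersurface of degree $e$ does not contain an irreducible variety, the components of the intersection have dimension one less, and their total degree is at most $e$ times that of the variety. The minors have degree at most $\delta$, so imposing them one at a time gives
$$\sum_\nu\deg(Z_\nu)\,\delta^{\dim Z_\nu}\le\delta^n .$$

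The map $\Phi=(f,G)$ has rank at most one at each point of $Z$. Hence the closure of $\Phi(Z_\nu)$ is a point or an irreducible curve. Discard the components on which $f$ is constant, and put these constants in $\Xi$. Also discard the components on which $G\equiv0$. The union $Z'$ of the remaining components has total degree at most $\delta^{n-1}$, since each has positive dimension. Let $p$ be the reduced equation of $\overline{\Phi(Z')}$, or $p=1$ if $Z'$ is empty.

The set $\Phi(Z')$ omits only finitely many points of this curve. For generic $s_0$, the polynomial $p(s_0,\cdot)$ therefore has $\deg_yp$ distinct roots, all of which are values of $G$ on $Z'\cap\{f=s_0\}$. This set has at most $d\delta^{n-1}$ irreducible components. On each of them $G$ takes finitely many values, and so is constant. This bounds $\deg_yp$. Interchanging $f$ and $G$ bounds $\deg_sp$.

Q.E.D.

The next lemma is a classical inequality of Boole–Loomis type [13]. We include a proof to fix the constant.

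**Lemma 5.2. Logarithmic Derivative of a Polynomial.**
Let $c$ be a nonzero complex polynomial of degree $N$, and let $\lambda>0$. The set of real $s$ with $c(s)\ne0$ and $|(\ln|c|)'(s)|\ge\lambda$ has measure at most $2\pi N/\lambda$.

Proof. Replacing zeros by their conjugates does not change $|c|$ on the real line. So we may assume that all zeros lie in the closed lower half-plane. Put $F=c'/c$. Then $(\ln|c|)'=\operatorname{Re}F$ on the real line, and $\operatorname{Re}(iF)\ge0$ in the closed upper half-plane.

The rational function $h=iF/(iF+\lambda)$ is bounded by $1$ in that half-plane. It satisfies $\operatorname{Re}h\ge0$ there, with $\operatorname{Re}h\ge\frac12$ wherever $|F|\ge\lambda$. At infinity, $h(z)=iN/(\lambda z)+O(|z|^{-2})$. Cauchy's theorem on large half-discs gives
$$\int_{-\infty}^{\infty}\operatorname{Re}h\,ds=\pi N/\lambda ,$$
and the assertion follows from Chebyshev's inequality.

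Q.E.D.

We pass to algebraic functions by Graeffe's device of raising the roots to high powers. Related estimates with unspecified constants follow from the preparation theorem for subanalytic functions [15].

**Lemma 5.3. Logarithmic Derivative of an Algebraic Function.**
Let $p\in\mathbb C[s,y]$ be squarefree and not divisible by $y$, with $\deg_sp\le a$ and $\deg_yp\le b$. Let $y(s)$ be a positive $C^1$ function on an open set $E\subset\mathbb R$, with $p(s,y(s))=0$ and $|y'/y|\ge1/r$. Then $E$ has measure at most $4\pi a(b+1)r$.

Proof. We may assume $\deg_yp=b\ge1$. Write $p=p_b(s)\prod_{i=1}^b(y-y_i(s))$. Outside a finite set of $s$, we have $p_b\ne0$, and the roots are distinct, nonzero and locally holomorphic. The functions $\ell_i=\ln|y_i|$ are then locally real-analytic on the real line. After removing a countable set of real points, any two of them that agree at $s$ agree on a real neighborhood of $s$.

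For $l\ge1$,
$$\prod_{\omega^l=1}p(s,\omega y)=\pm\,p_b(s)^l\prod_{i=1}^b\bigl(y^l-y_i(s)^l\bigr).$$
Let $e_j$ denote the elementary symmetric polynomials. It follows that
$$c_{j,l}=p_b^{\,l}\,e_j(y_1^l,\dots,y_b^l),\qquad 0\le j\le b,$$
is a polynomial in $s$ of degree at most $al$.

Fix a point $s\in E$ that has not been removed, and number the roots so that $\ell_1(s)\ge\dots\ge\ell_b(s)$. Call $j$ a *gap* if $j=0$, $j=b$, or $\ell_j(s)>\ell_{j+1}(s)$. For a gap $j$,
$$c_{j,l}=(p_by_1\cdots y_j)^l(1+o(1))$$
as $l\to\infty$, uniformly on a complex neighborhood of $s$. With $v_j=\ln|p_b|+\ell_1+\dots+\ell_j$, Cauchy's estimates give
$$l^{-1}(\ln|c_{j,l}|)'(s)\to v_j'(s). \tag{5.1}$$

Near $s$, the given function $y$ coincides with some $y_i$. Let $j<i\le j'$, where $j$ and $j'$ are consecutive gaps. Then $v_{j'}'(s)-v_j'(s)=(j'-j)\ell_i'(s)$. So at least one of $|v_j'(s)|$ and $|v_{j'}'(s)|$ is $1/(2r)$ or more.

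Fix $0<\lambda<1/(2r)$, and let $E_{j,l}$ be the set where $c_{j,l}\ne0$ and $|(\ln|c_{j,l}|)'|\ge l\lambda$. By (5.1), all but countably many points of $E$ belong to
$$\bigcup_{j=0}^b\ \liminf_{l\to\infty}E_{j,l}.$$
By Lemma 5.2 and Fatou's lemma, each of these $b+1$ sets has measure at most $2\pi a/\lambda$. Now let $\lambda\uparrow1/(2r)$.

Q.E.D.

**Theorem 5.1. Error Bounds Independent of the Coefficients.**
For problem (P) the following hold.

(a) For every $r>0$, the set $\{f(x):(x,\rho)\in\Sigma,\ \rho\le r\}$ has measure at most $2\pi\delta^{2n}r$.

(b) Let $x(\rho)$, $0<\rho\le r$, be a continuous path of stationary points of $U(\cdot,\rho)$, bounded or not. Then $v=\lim_{\rho\downarrow0}f(x(\rho))$ exists and is finite, and
$$|f(x(r))-v|\le2\pi\delta^{2n}r .$$

(c) If $(x^k,r_k)\in\Sigma$, $r_k\to0$, and $f(x^k)$ tends to a finite limit $v$, then
$$\limsup_{k\to\infty}\frac{|f(x^k)-v|}{r_k}\le D\delta^{n-1}.$$

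Proof. Let $\Sigma'\subset\Sigma$ be semialgebraic, and let $\Lambda$ be the set of values of $f$ on it. Then $\Lambda$ is a finite union of points and intervals. Semialgebraic choice [2] gives a semialgebraic map $s\mapsto(x(s),\rho(s))\in\Sigma'$ on $\Lambda$ with $f(x(s))=s$. It is $C^1$ on an open set $E\subset\Lambda\setminus\Xi$ that omits only finitely many points of $\Lambda$.

The positive function $y(s)=G(x(s))$ satisfies $p(s,y(s))=0$ on $E$. Differentiating $f(x(s))=s$ and using stationarity, we obtain
$$y'(s)/y(s)=1/\rho(s). \tag{5.2}$$

For (a), take $\Sigma'=\{(x,\rho)\in\Sigma:\rho\le r\}$. By Lemma 5.3, the measure of $\Lambda$ is at most
$$4\pi a(b+1)r\le8\pi dD\,\delta^{2n-2}r\le2\pi\delta^{2n}r .$$

For (b), the values of $f$ along the part of the path with $\rho\le r'$ form an interval. By (a), its length is at most $2\pi\delta^{2n}r'$, for every $r'\le r$. This gives both the limit and the estimate.

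For (c), suppose the upper limit exceeds some $a'>a$. Take
$$\Sigma'=\{(x,\rho)\in\Sigma:|f(x)-v|\ge a'\rho\}.$$
Then $\Lambda$ has points different from $v$ that accumulate at $v$, so $E$ contains an interval with endpoint $v$. On this interval, (5.2) gives $|(s-v)y'/y|\ge a'$.

On the other hand, the convergent Puiseux expansion of $y$ gives $y=c|s-v|^\theta(1+o(1))$ with $c>0$, and $(s-v)y'/y\to\theta$. Write $p=\sum p_i(s)y^i$. Since this sum vanishes along $y(s)$, two nonzero terms with indices $i\ne i'$ have the same order at $v$. Hence
$$|\theta|=\frac{|\operatorname{ord}_vp_i-\operatorname{ord}_vp_{i'}|}{|i-i'|}\le a<a',$$
a contradiction.

Q.E.D.

Part (c) applies in particular to the local minima supplied by Theorem 2.1. For these it gives $|f(x^k)-v^*|\le(D\delta^{n-1}+o(1))\,r_k$.

The constants must grow exponentially with the dimension. For $n\ge2$ and an odd integer $\kappa\ge3$, take
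$$f=x_n,\qquad g_1=x_1^\kappa,\qquad g_{i+1}=x_{i+1}^\kappa-x_i\quad(1\le i<n).$$
The unique solution is the origin, and $D=n\kappa$. The scaling $x_i\mapsto\lambda^{\kappa^{n-i}}x_i$ preserves $\Omega$. It multiplies $f$ by $\lambda$ and $G$ by $\lambda^\theta$, where
$$\theta=\kappa+\kappa^2+\dots+\kappa^n .$$
On $\Omega$ we have $0<x_i<x_{i+1}^\kappa$, and hence $G\le x_n^\theta$. So $U(\cdot,1)$ has a global minimum. Scaling it by $\lambda=r$ gives a continuous path $x(r)$ of global minima of $U(\cdot,r)$ that tends to the origin. Stationarity in the direction of the scaling gives
$$f(x(r))=\theta r\ge(D/n)^n\,r .$$

For fixed $n$ and linear objectives, the order $D^n$ of the constant in (c) is therefore exact. The best constant in (b) has order between $D^n$ and $D^{2n}$, and we have not determined it.
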